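\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ab}{\overline{\alpha}}
\newcommand{\ah}{\hat{\alpha}}
\newcommand{\Mh}{\hat{M}}
\newcommand{\tr}{\operatorname{tr}}

\title{LASSO, the Correlation Selector and unlabeled data:\\
The minimax price of an unknown design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LASSO is meant for a sparse vector of coefficients $\ab$. Alquier's
Correlation Selector is meant for a sparse vector of correlations $M\ab$,
where the Gram matrix $M$ is assumed to be known. We determine what this
knowledge is worth. For Gaussian designs and for every positive function $F$,
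we find the minimax prediction rate from labeled and unlabeled observations
when $F(M)\ab$ is sparse. No condition on the eigenvalues of $M$ is needed.
With $s$ nonzero correlations among $m$, unlabeled data reduce the number of
labels required from order $m$ to order $s\log(em/s)$, although the linear
model is well specified. In this case we also compute the exact asymptotic
minimax risk, and we show that the cost of any additional model for $\ab$ can
be paid with unlabeled data.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{The regression problem}

Let $(X,Y)$ be a random pair and let $(f_1,\ldots,f_m)$, $m\ge2$, be a
dictionary of functions. The goal is to predict $Y$ by a linear combination of
the $f_j(X)$, from a number of responses that may be much smaller than $m$. Put
$$
\Phi=(f_1(X),\ldots,f_m(X))^{T},\quad M=\E(\Phi\Phi^{T}),\quad
u=\E(Y\Phi),\quad \ab=M^{-1}u .
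$$
Thus $M$ is the Gram matrix, assumed invertible, $u$ is the vector of
correlations, and $\ab$ is the best vector of coefficients.

The usual assumption is that $\ab$ is sparse. Alquier \cite{Alq} proposed to
assume instead that $u$ is sparse, and introduced the Correlation Selector for
this purpose. This situation occurs when $Y$ acts on a few measurements and all
the measurements are corrupted by a correlated noise. The other measurements
then serve to cancel the noise, and $\ab$ is typically dense. In random design,
the results of \cite{Alq} require the distribution of $X$ to be known. We ask
whether this hypothesis is necessary, and how much data can replace it.

\subsection{Labeled and unlabeled observations}

Let $(X_i,Y_i)$, $i\le n+N$, be independent copies of $(X,Y)$, with $n\ge1$
and $N\ge0$. We observe all the corresponding vectors $\Phi_i$, but only the
labels $Y_1,\ldots,Y_n$. The matrix $M$ is unknown, so the dictionary is not
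normalized.

Except in Subsection \ref{secCS}, we assume that $(\Phi,Y)$ is a centered
Gaussian vector. Then $Y=\langle\ab,\Phi\rangle+\varepsilon$, where
$\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\Phi$.

\subsection{General notations}

\begin{dfn}
For a positive semidefinite matrix $A$ we put $\|\alpha\|_A^2=\alpha^TA\alpha$.
The loss of an estimator $\ah$ is its excess prediction error
$\|\ah-\ab\|_M^2$. The Gram matrix of the unlabeled sample is
$$\Mh=\frac1N\sum_{i=n+1}^{n+N}\Phi_i\Phi_i^T .$$
\end{dfn}

We write $\|\cdot\|$ for the Euclidean or operator norm, $(e_j)$ for the
canonical basis, and $\mathcal M_S$ for the span of the $e_j$, $j\in S$. A
vector is $s$-sparse if it has at most $s$ nonzero coordinates. For
$1\le s\le m$ we put
$$\psi=\frac{s\log(em/s)}{n},\qquad\text{so that}\quad \psi\le\frac mn .$$
The letters $c$ and $C$ denote positive universal constants that may change from
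line to line, and $\asymp$ means equality up to such constants.

\subsection{Previous works and organization of the paper}

When $\ab$ is $s$-sparse and $\psi$ is small, the optimal rate is $\sigma^2\psi$
whether or not $M$ is known, see Verzelen \cite{Ver}. Alquier and Hebiri
\cite{AH} placed this assumption and that of \cite{Alq} in one family, the
sparsity of $F(M)\ab$ for a function $F$. They work with the empirical Gram
matrix, which is observed. The choice $F(t)=\sqrt t$ corresponds to the CAR
scores of Zuber and Strimmer \cite{ZS}. We know of no minimax result for a
nonconstant $F$ and an unknown design distribution.

For linear regression, Chakrabortty and Cai \cite{CC} and Azriel et al.\
\cite{Azr} show that unlabeled data can reduce the asymptotic variance when the
model is misspecified. Bellec, Dalalyan, Grappin and Paris \cite{BDGP} obtain
the usual sparse rates for a semi-supervised LASSO. In Gaussian mixtures,
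\c{T}ifrea et al.\ \cite{Tif} find no gain in rate over the better of supervised
and unsupervised learning, and Azar and Nadler \cite{AN} find a computational
gain. It is understood that large gains require an assumption linking the design
to the regression function, see Balcan and Blum \cite{BB} and Sch\"olkopf et
al.\ \cite{Sch}. The sparsity of $u$ is such an assumption, and it involves
neither clusters nor a manifold.

The closest earlier result comes from array processing. For a \emph{known} $u$,
Reed, Mallett and Brennan \cite{RMB} showed that the direction $\Mh^{-1}u$ loses
a fraction close to $m/N$ of the optimal signal-to-noise ratio, whatever $M$ is.
This is the origin of the term $m/N$ below.

Section \ref{general} contains the main result, Theorem \ref{main}, which gives
the minimax rate for every $F$ in terms of a modulus of continuity. Section
\ref{cases} treats particular cases. The LASSO and the Correlation Selector turn
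out to be the two ends of the range of powers of $M$ for which sparsity is
useful, and the power can be chosen from the data. For sparse correlations we
then give the exact asymptotic risk (Theorem \ref{exact}) and a result for
$N\ll m$ (Theorem \ref{transfer}). Section \ref{num} gives numerical values,
Section \ref{conc} concludes, and Section \ref{proofs} contains the proofs.

\section{General notions of sparsity}\label{general}

\subsection{Additional notations and hypothesis}

Let $I$ be an interval that is closed in $(0,\infty)$, and let
$F:I\to(0,\infty)$ be a Borel function. We extend $F$ to $(0,\infty)$ by its
value at the nearest point of $I$, and we apply it to matrices through their
eigenvalues.

\begin{dfn}
Let $\mathcal P(F,s)$ be the set of centered Gaussian laws of $(\Phi,Y)$ such
that $\E Y^2\le1$, the eigenvalues of $M$ lie in $I$, and $F(M)\ab$ is
$s$-sparse. We put
$$\mathcal R(F,s)=\inf_{\ah}\sup_{\mathcal P(F,s)}\E\|\ah-\ab\|_M^2 .$$
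\end{dfn}

The choice $I=(0,\infty)$ puts no restriction on $M$.

\begin{dfn}
For $\eta>0$ we put
$$
\omega_F(\eta)=\sup_{a,b\in I,\ a\neq b}\
\left|\frac{F(b)}{F(a)}-1\right|\,\min\left\{1,\frac{\eta}{|b/a-1|}\right\}
\in[0,\infty],
$$
an empty supremum being $0$.
\end{dfn}

Note that $\omega_F(\eta)$ is nondecreasing and $\omega_F(\eta)/\eta$ is
nonincreasing.

\subsection{General description of the estimator}

\begin{itemize}
\item Step 1. From the unlabeled sample, form the spaces
$V_S=F(\Mh)^{-1}\mathcal M_S$, $|S|=s$.
\item Step 2. Let $\ah^F$ minimize
$\sum_{i\le n}(Y_i-\langle\alpha,\Phi_i\rangle)^2$ over
$\alpha\in\bigcup_S V_S$.
\end{itemize}

\begin{thm}\label{oracle}
Assume that the eigenvalues of $M$ lie in $I$, that $\omega_F$ is finite, and
that $N\ge20m$ and $\psi\le1/40$. For every $\alpha$ such that $F(M)\alpha$ is
$s$-sparse,
$$
\E\|\ah^F-\ab\|_M^2\le C\Big[\|\alpha-\ab\|_M^2+\sigma^2\psi
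+\omega_F\big(\sqrt{m/N}\big)^2\|\alpha\|_M^2\Big].
$$
\end{thm}

Both remainder terms are unavoidable, for every $F$.

\begin{thm}\label{main}
For all $I$, $F$, $m\ge2$, $1\le s\le m$, $n\ge1$ and $N\ge0$,
$$
\mathcal R(F,s)\asymp\min\left\{1,\ \frac mn,\
\frac{s\log(em/s)}{n}+\omega_F(\eta)^2\right\},
\qquad \eta^2=\min\left\{1,\frac{m}{n+N}\right\}.
$$
The constants are universal. In particular they do not depend on $F$ or $I$.
\end{thm}

The terms $1$ and $m/n$ are the risks of the null estimator and of least
squares. The term $\psi$ is the rate when $M$ is known. So $\omega_F(\eta)^2$ is
the price of not knowing the design.

\begin{rmk}
The function $F$ need not be smooth or monotone, and the condition number of $M$
may be arbitrarily large. The proof therefore avoids perturbation bounds in
operator norm. On one eigenvector of $M$, the error made for a general $F$ is
controlled by the error made for $F(t)=t$. A symmetry then shows that the errors
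on different eigenvectors are uncorrelated.
\end{rmk}

\section{Particular cases and sharper results}\label{cases}

\subsection{The LASSO}

If $F$ is constant then $\omega_F=0$, and unlabeled data do not change the rate.
If $F$ is not constant then $\omega_F(1)>0$, and Theorem \ref{main} gives
$$\mathcal R(F,1)\ge c\min\{1,\omega_F(1)^2\}\qquad\text{whenever } n+N\le m .$$
So ordinary sparsity is the only member of the family that allows consistent
prediction with fewer than $m$ observations in total.

\subsection{Powers of the Gram matrix}

Let $I=(0,\infty)$ and $F_\gamma(t)=t^\gamma$. For $0<\gamma\le1$ we have
$|x^\gamma-1|\le|x-1|$, and both sides tend to $1$ as $x\to0$. Hence
$\omega_{F_\gamma}(\eta)=\eta$ for $\eta\le1$. For $\gamma>1$ the modulus is
infinite (let $b/a\to\infty$), and so it is for $\gamma<0$ (let $b/a\to0$).
Therefore
\begin{equation}\label{tri}
\mathcal R(F_\gamma,s)\asymp
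\begin{cases}
\min\{1,\psi\} & \text{if }\gamma=0,\\[2pt]
\min\{1,\psi+m/(n+N)\} & \text{if }0<\gamma\le1,\\[2pt]
\min\{1,m/n\} & \text{if }\gamma\notin[0,1].
\end{cases}
\end{equation}
In the last case the rate would be $\min\{1,\psi\}$ if $M$ were known, but no
finite unlabeled sample can replace this knowledge. Other functions give other
exponents: $F(t)=1+|t-1|^h$ on $[1/2,2]$, with $0<h<1$, has a price of order
$\eta^{2h}$.

The question of a data-driven choice between the methods is raised in
\cite{Alq}. Here the whole range $0\le\gamma\le1$ can be handled at once, again
with no dependence on the condition number.

\begin{thm}\label{adapt}
Assume that $N\ge20m$ and $\psi+(\log n)/n\le c$. There is one estimator $\ah$
such that, for all $\gamma\in[0,1]$,
$$
\sup_{\mathcal P(F_\gamma,s)}\E\|\ah-\ab\|_M^2
\le C\Big[\psi+\frac{\log n}{n}+\frac mN\,\mathbf 1_{\{\gamma>0\}}\Big].
$$
\end{thm}

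When $n\le m$ we have $(\log n)/n\le\psi$, so this is the minimax rate for every
$\gamma\in[0,1]$.

\subsection{The Correlation Selector}\label{secCS}

Sparse correlations correspond to $\gamma=1$. By \eqref{tri}, a small risk
$\delta^2$ is attainable if and only if, up to constants,
$$
n\ge \frac{s\log(em/s)}{\delta^2}\qquad\text{and}\qquad
n+N\ge\frac m{\delta^2}.
$$
Theorem \ref{main} gives the same answer for $I=[1,2]$, so the phenomenon is not
caused by bad conditioning. For fixed $s$, unlabeled data reduce the number of
labels from order $m$ to order $\log m$.

Under an eigenvalue condition the Correlation Selector itself obtains this gain,
in polynomial time and without any Gaussian assumption. Let
$\tilde\alpha=n^{-1}\sum_{i\le n}Y_i\Phi_i$, choose thresholds $t_j$, and put
$U_j=\operatorname{sgn}(\tilde\alpha_j)(|\tilde\alpha_j|-t_j)_+$. The estimator
of \cite{Alq} is $M^{-1}U$. Hypothesis (CRA) of that paper says that the event
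$\Omega=\{\forall j,\ |\tilde\alpha_j-u_j|\le t_j\}$ has large probability.

\begin{prop}\label{plug}
Let $S$ be the support of $u$, and let $\mu_S$ be the largest eigenvalue of the
$S\times S$ block of $M^{-1}$. On $\Omega$, for every $\lambda>0$ and every
symmetric $B\succeq\lambda M$,
$$
\|B^{-1}U-\ab\|_M\le\frac1\lambda\Big[2\Big(\mu_S\sum_{j\in S}t_j^2\Big)^{1/2}
+\|(B-M)\ab\|_{M^{-1}}\Big].
$$
If $\E\langle h,\Phi\rangle^4\le L\|h\|_M^4$ for all $h$, then
$\E\|(\Mh-M)\ab\|_{M^{-1}}^2\le L\|\ab\|_M^2\,m/N$.
\end{prop}

Under this moment condition, $\Mh\succeq M/2$ with probability at least
$1-e^{-z}$ as soon as $N\ge CL(m+z)$, by a theorem of Oliveira \cite{Oli}.

\begin{rmk}
With $B=M$, the proposition corrects the second inequality of
\cite[Theorem 3.4]{Alq}, where the $S\times S$ block of $M$ is used instead of
that of $M^{-1}$. That inequality fails as stated. Take $m=2$,
$M_{11}=M_{22}=1$, $M_{12}=\sqrt{1-\delta^2}$ and $u=(\delta,0)^T$, so that
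$\|\ab\|_M=1$. It claims a loss of at most $\delta^2$. But if the thresholds are
twice those needed for (CRA) and $\delta$ is small, then $U=0$ with large
probability, and the loss is $1$.
\end{rmk}

\subsection{The exact risk for sparse correlations}

Fix $r\in(0,1)$. Let $\mathcal R_r(s)$ be the minimax risk over all centered
Gaussian laws such that $\E Y^2=1$, $\|\ab\|_M^2=r$ and $u$ is $s$-sparse. The
matrix $M$ is arbitrary, and $r$ is the proportion of explained variance.

\begin{thm}\label{exact}
Let $m\to\infty$, with $n/m\to p\in[0,\infty)$, $N/m\to q\in[0,\infty)$ and
$\psi\to0$. Then $\mathcal R_r(s)\to rx$, where $x=1$ if $p+q\le1$, and
otherwise $x$ is the unique solution in $(0,1)$ of
\begin{equation}\label{fix}
x\left(q+\frac{p}{1-r+rx}\right)=1 .
\end{equation}
\end{thm}

So no method beats the null estimator before $n+N$ exceeds $m$. Beyond this
point, $1-r+rx$ is the total prediction error of the best method, and a labeled
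observation is worth $1/(1-r+rx)$ unlabeled ones.

The limit is attained by the following variant of $\ah^F$, which uses $r$. Set
aside a vanishing fraction of the labeled sample. With the other observations,
form
\begin{equation}\label{By}
B=\frac1{1-r}\sum_{\text{labeled}}\Phi_i\Phi_i^T
+\sum_{\text{unlabeled}}\Phi_i\Phi_i^T,\qquad
y=\frac1{1-r}\sum_{\text{labeled}}Y_i\Phi_i .
\end{equation}
Then run Step 2 on the observations set aside, with
$V_S=B^{-1}(\mathcal M_S+\R y)$.

\subsection{Fewer than $m$ unlabeled observations}

Assume now that $u$ is $s$-sparse and that $\ab$ belongs to a known closed set
$\mathcal B\subset\R^m$. This set is arbitrary. Its local Gaussian width is
$$
w(\delta)=\E\sup_{h\in\mathcal B-\mathcal B}
\frac{\langle h,\Phi\rangle}{\|h\|_M\vee\delta}.
$$
The inequality $N\delta^2\ge w(\delta)^2$ is the classical condition for least
squares over $\mathcal B$ to have a loss of order $\delta^2$ with $N$
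\emph{labeled} observations. We show that unlabeled ones suffice. As in
\cite{Alq} we use a confidence region, but ours is built without labels.

\begin{dfn}
For a constant $K\ge1$ we put
$$|v|_*=\sup_{h\in\mathcal B-\mathcal B}
\frac{\langle v,h\rangle}{\|h\|_{\Mh}\vee\delta},$$
$$
\mathcal{CR}=\big\{\alpha\in\mathcal B:\ \|\alpha\|_{\Mh}\le2,\
|\Mh\alpha-v|_*\le K\delta\text{ for some $s$-sparse }v\big\}.
$$
\end{dfn}

Let $\mathcal G$ be a maximal $8K\delta$-separated subset of $\mathcal{CR}$ for
$\|\cdot\|_{\Mh}$, chosen from the unlabeled sample. The proof shows that it is
finite. Let $\ah^{\mathcal B}$ be the least squares estimator over $\mathcal G$
on the labeled sample, or $0$ if $\mathcal G$ is empty. Reducing a model to a
small cover with unlabeled data is an idea of \cite{BB}, and the use of a net
follows Le Cam and Birg\'e, see \cite{Bir}. The point here is that the size of
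$\mathcal G$ has a bound that depends neither on $\mathcal B$ nor on $M$.

\begin{thm}\label{transfer}
There is a universal choice of $K$ with the following property. Assume that
$\E Y^2\le1$, $\ab\in\mathcal B$ and $u$ is $s$-sparse. If $z\ge1$ and
$0<\delta\le c$ satisfy
$$
n\delta^2\ge s\log(em/s)+z\qquad\text{and}\qquad N\delta^2\ge w(\delta)^2+z,
$$
then $\|\ah^{\mathcal B}-\ab\|_M\le C\delta$ with probability at least
$1-Ce^{-z}$.

If $\mathcal B$ is the set of $k$-sparse vectors, with $s\vee2\le k\le m$, then
$w(\delta)^2\le Ck\log(em/k)$ for every $M$. In this case every estimator has,
under one of the laws considered, a loss of at least
$$c\min\left\{1,\ \frac{s\log(em/s)}n+\frac{k\log(em/k)}{n+N}\right\}$$
with probability at least $1/7$. So the rate is optimal when $N\ge n$.
\end{thm}

\section{Numerical values}\label{num}

Table \ref{tab} gives the fraction $x$ of the signal lost by the best method when
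$r=1/2$. The values come from Theorem \ref{exact}, not from simulations. Equation
\eqref{fix} then reads $qx^2+(2p+q-1)x=1$. For example, $10m$ unlabeled
observations and $o(m)$ labels do much better than $2m$ labeled observations
alone.

\begin{table}[h]
\centering
\caption{Limit of $\mathcal R_r(s)/r$ for $r=1/2$}\label{tab}
\begin{tabular}{|c||c|c|c|c|}
\hline
 & $q=0$ & $q=1$ & $q=2$ & $q=10$\\ \hline\hline
$p=0$   & 1     & 1     & 0.500 & 0.100\\ \hline
$p=1/2$ & 1     & 0.618 & 0.366 & 0.092\\ \hline
$p=2$   & 0.333 & 0.236 & 0.186 & 0.073\\ \hline
\end{tabular}
\end{table}

\section{Conclusion}\label{conc}

\subsection{Comments on the results of the paper}

When $M$ is known, a change of dictionary reduces every notion of sparsity
considered here to the ordinary one. When $M$ is unknown they are very
different, and $\omega_F$ measures the difference. Knowledge of the design is
superfluous for sparse coefficients. For sparse correlations it cannot simply be
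dropped: without unlabeled data the rate is $\min\{1,m/n\}$, as if there were no
sparsity at all.

\subsection{Extensions}

Theorem \ref{oracle} holds, with the same proof, when the $\mathcal M_S$ are
replaced by any $J$ subspaces of dimension at most $d$, and $\psi$ by
$(d+\log J)/n$. This covers grouped variables.

\subsection{Future works}

Our theorems are limited to Gaussian designs. For a general $F$ the proof uses
their symmetries, and we do not know whether moment assumptions are enough. The
exact constant in front of $\psi$ is not determined. Finally, apart from that of
Proposition \ref{plug}, our estimators search over all supports. A
polynomial-time method for sparse correlations that is valid for every $M$ would
also solve ordinary sparse regression for every known covariance, so this is
likely to be difficult.

\section{Proofs}\label{proofs}

\subsection{Classical tools}

Let $W$ be the empirical Gram matrix of $\ell\ge d$ independent
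$\mathcal N(0,I_d)$ vectors. For $t>0$,
\begin{align}
P\big(\|W^{1/2}-I_d\|>\sqrt{d/\ell}+t\big)&\le2e^{-\ell t^2/2},\label{W1}\\
P\big(\lambda_{\min}(W)\le t\big)&\le(30t)^{\ell/4}
\qquad\text{if }\ell\ge 2d\vee4 .\label{W2}
\end{align}
See \cite[Theorem II.13]{DS} for the first bound. The second follows from
\cite[Proposition A.3]{HMT}. For a unit vector $y$, conditioning on the
components of the sample along $y$ gives
\begin{equation}\label{W3}
(W-I_d)y\ \overset{d}{=}\ \Big(\frac{\chi^2}{\ell}-1\Big)y+\frac{\chi}{\ell}\,g,
\end{equation}
where $\chi^2$ is chi-square with $\ell$ degrees of freedom and
$g\sim\mathcal N(0,I_d-yy^T)$ is independent of it.

We also use two facts from \cite[Corollary 2.18, Lemmas 4.7 and 4.10]{Mas}.

\emph{Fano's lemma.} Consider laws indexed by a finite set $\Theta$,
$|\Theta|\ge2$, whose pairwise Kullback divergences are at most
$\frac12\log|\Theta|$. If the parameters are $2\delta$-separated in some norm,
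then every estimator has error at least $\delta$ with probability at least $1/7$
under one of these laws.

\emph{Packing.} For $1\le k\le d$ there is a $c$-separated set $\Theta(k,d)$ of
$k$-sparse unit vectors of $\R^d$ with $\log|\Theta(k,d)|\ge ck\log(ed/k)$.

\subsection{Proof of Theorem \ref{oracle}}

The first lemma, on Step 2, is of a standard type.

\begin{lemma}\label{LS}
Let $V_1,\ldots,V_J$ be fixed subspaces of dimension at most $d$, where $d\ge1$
and $D=d+\log J\le n/20$. Let $\ah$ be the least squares estimator over their
union. For every $\alpha$ in this union,
$$
\big(\E\|\ah-\ab\|_M^2\big)^{1/2}\le
\big(1+C\sqrt{D/n}\big)\|\alpha-\ab\|_M+C\sigma\sqrt{D/n}.
$$
\end{lemma}

\begin{proof}
Let $\|\cdot\|_n$ be the empirical norm of the labeled sample. Project the noise
vector on the image of each $V_j+\R\alpha$ under the design matrix, and let
$\sqrt n\,\zeta$ be the largest norm obtained. Gaussian concentration and a
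union bound give $\|\zeta\|_{L^4}\le C\sigma\sqrt{D/n}$. By definition of $\ah$,
$$
\|\ah-\ab\|_n^2-\|\alpha-\ab\|_n^2\le2\zeta\|\ah-\alpha\|_n
\le2\zeta\big(\|\ah-\ab\|_n+\|\alpha-\ab\|_n\big).
$$
Let $\kappa$ be the minimum of $\|h\|_n^2/\|h\|_M^2$ over the nonzero
$h\in\bigcup_j(V_j+\R\ab)$. It follows that
\begin{equation}\label{basic}
\|\ah-\ab\|_M\le\kappa^{-1/2}\big(\|\alpha-\ab\|_n+2\zeta\big).
\end{equation}
By \eqref{W2} and a union bound, $P(\kappa\le t)\le(37t)^{n/4}$. Since $n\ge20$,
this gives $\E\kappa^{-4}\le C$. By \eqref{W1} and a union bound,
$\|(1-\sqrt\kappa)_+\|_{L^8}\le C\sqrt{D/n}$. From
$\kappa^{-1/2}\le1+(1-\sqrt\kappa)_+\,\kappa^{-1/2}$ we deduce
$\|\kappa^{-1/2}\|_{L^4}\le1+C\sqrt{D/n}$. The $L^4$ norm of $\|\alpha-\ab\|_n$
is $(1+2/n)^{1/4}\|\alpha-\ab\|_M$. H\"older's inequality applied to
\eqref{basic} gives the result.
\end{proof}

The main step is the following bound.

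\begin{lemma}\label{key}
Assume that the eigenvalues of $M$ lie in $I$, that $N\ge20m$, and that
$\omega=\omega_F(\sqrt{m/N})$ is finite. For every $\alpha\in\R^m$,
$$\E\|F(\Mh)^{-1}F(M)\alpha-\alpha\|_M^2\le C\omega^2\|\alpha\|_M^2 .$$
\end{lemma}

\begin{proof}
Put $Q=F(\Mh)^{-1}F(M)-I_m$, $W=M^{-1/2}\Mh M^{-1/2}$ and
$\lambda=\lambda_{\min}(W)$. By \eqref{W2}, $\E\lambda^{-4}\le C$.

\emph{One eigenvector.} Let $Mv=bv$ with $\|v\|_M=1$. Then $Qv=\phi(\Mh)v$,
where $\phi(a)=F(b)/F(a)-1$. For $a\in I$, the definition of $\omega$ gives
$$\phi(a)^2\le\omega^2\Big[1+\frac Nm\Big(\frac ba-1\Big)^2\Big].$$
This remains true for $a\notin I$, because the nearest point of $I$ lies between
$a$ and $b$. Expanding $v$ in an eigenbasis of $\Mh$, we obtain
$$
\|Qv\|_{\Mh}^2\le\omega^2\Big[\|v\|_{\Mh}^2
+\frac Nm\,\|(\Mh^{-1}M-I_m)v\|_{\Mh}^2\Big].
$$
With the unit vector $y=M^{1/2}v$, the two squared norms on the right are
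$y^TWy$ and $y^T(W-I_m)W^{-1}(W-I_m)y$. Since $M\preceq\lambda^{-1}\Mh$,
$$
\|Qv\|_M^2\le\omega^2\Big[\lambda^{-1}y^TWy
+\frac Nm\,\lambda^{-2}\|(W-I_m)y\|^2\Big].
$$
By \eqref{W3}, $\E(y^TWy)^2\le C$ and $\E\|(W-I_m)y\|^4\le C(m/N)^2$. The
Cauchy--Schwarz inequality gives $\E\|Qv\|_M^2\le C\omega^2$.

\emph{Cross terms.} Let $(v_j)$ be an orthogonal eigenbasis of $M$ with
$\|v_j\|_M=1$. Let $R$ be the reflection that changes the sign of $v_j$ and
fixes the other $v_i$. It is orthogonal and commutes with $M$, so $R\Mh R$ has
the same law as $\Mh$. Replacing $\Mh$ by $R\Mh R$ turns $Q$ into $RQR$. For
$i\ne j$ this changes the sign of $(Qv_i)^TM(Qv_j)$. This variable is integrable
by the first part, so its mean is zero. For $\alpha=\sum_j\beta_jv_j$ we
conclude that
$$
\E\|Q\alpha\|_M^2=\sum_j\beta_j^2\,\E\|Qv_j\|_M^2\le C\omega^2\|\alpha\|_M^2 .
$$
\end{proof}

If $F(M)\alpha$ is $s$-sparse, then $F(\Mh)^{-1}F(M)\alpha$ belongs to one of
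the $V_S$. Apply Lemma \ref{LS} to this vector, conditionally on the unlabeled
sample, with $D=s+\log\binom ms\le2n\psi$. Lemma \ref{key} then gives Theorem
\ref{oracle}.\qed

\subsection{Proof of Theorem \ref{main}}

\emph{Upper bound.} The null estimator has risk at most $1$. This settles the
case $\psi>1/120$, so assume $\psi\le1/120$. The bound $Cm/n$ follows from Lemma
\ref{LS} with $V_1=\R^m$ if $m\le n/20$, and from the null estimator otherwise.

If $n+N\ge40m$, discard $\lceil n/2\rceil$ labels. At least $(n+N)/2$ unlabeled
observations and $n/3$ labeled ones are then available. Since
$\omega_F(\sqrt2\eta)\le\sqrt2\,\omega_F(\eta)$, Theorem \ref{oracle} with
$\alpha=\ab$ gives the risk $C[\psi+\omega_F(\eta)^2]$.

If $n+N<40m$, let $a$ be the largest eigenvalue of $M$. The vector
$\alpha=F(M)\ab/F(a)$ is $s$-sparse. Every eigenvalue $b$ of $M$ satisfies
$|b/a-1|\le1$, so
$$\|\alpha-\ab\|_M\le\omega_F(1)\|\ab\|_M\le\sqrt{40}\,\omega_F(\eta).$$
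Lemma \ref{LS}, applied to the spaces $\mathcal M_S$, gives the same bound on
the risk.

\medskip
\emph{Lower bound, the term $\psi$.} Take $a\in I$, $M=aI_m$, $\sigma^2=1/2$ and
$\ab=\tau\theta/\sqrt a$ with $\theta\in\Theta(s,m)$. The Kullback divergences
are at most $4n\tau^2$. With $\tau^2=c\min\{1,\psi\}$, Fano's lemma gives a loss
of at least $c\min\{1,\psi\}$ with probability at least $1/7$.

\medskip
\emph{Lower bound, the term $\omega_F$.} We rotate one eigenvector of $M$ and
keep $F(M)\ab$ fixed.

\begin{lemma}\label{low}
Let $a,b\in I$, $x=b/a$ and $\rho=F(b)/F(a)$. Let $2\le k\le m$ and
$H=\log|\Theta(k-1,m-1)|$. Assume that $\tau>0$ satisfies
$$
\tau\max\{1,|x-1|,|\rho-1|\}\le\frac12,\qquad
(n+N)\tau^2(x-1)^2+n\tau^2(\rho-1)^2\le\frac H4 .
$$
Then every estimator has a loss of at least $c\tau^2(\rho-1)^2$, with
probability at least $1/7$, under some law of $\mathcal P(F,1)$ for which $\ab$
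is $k$-sparse.
\end{lemma}

\begin{proof}
Put $t=\tau\sqrt x$, so that $t^2\le\tau^2+\tau^2|x-1|\le1/2$. For
$\theta\in\Theta(k-1,m-1)$ define
$$
w_\theta=(\sqrt{1-t^2},\,t\theta)\in\R^m,\qquad
M_\theta=aI_m+(b-a)w_\theta w_\theta^T,
$$
$$
\alpha_\theta=\frac{F(b)}{2\sqrt b}\,F(M_\theta)^{-1}e_1
=\frac1{2\sqrt b}\Big[\rho e_1+(1-\rho)\sqrt{1-t^2}\,w_\theta\Big].
$$
The vector $\alpha_\theta$ is $k$-sparse, and $F(M_\theta)\alpha_\theta$ is
$1$-sparse. Since $\rho\tau\le1$,
$$\|\alpha_\theta\|_{M_\theta}^2=\tfrac14(1-t^2+\rho^2\tau^2)\le\tfrac12 .$$
With $\sigma^2=1/2$ we obtain a law in $\mathcal P(F,1)$.

Put also $w_0=e_1$ and $M_0=\operatorname{diag}(b,a,\ldots,a)$. All these
matrices have the same determinant, and a direct computation gives
\begin{equation}\label{trace}
\tr(M_{\theta'}^{-1}M_\theta)-m
=\frac{(x-1)^2}{x}\big(1-\langle w_\theta,w_{\theta'}\rangle^2\big).
\end{equation}
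The eigenvalues of $M_0^{-1}M_\theta$ are equal to $1$, except for two of them,
$\nu$ and $1/\nu$. By \eqref{trace}, $\nu+1/\nu-2=\tau^2(x-1)^2\le1/4$. Hence
$M_0/2\preceq M_\theta\preceq2M_0$. Moreover
$$
\|\alpha_\theta-\alpha_{\theta'}\|_{M_0}^2
=\tfrac14\tau^2(\rho-1)^2(1-t^2)\|\theta-\theta'\|^2,
$$
which lies between $c\tau^2(\rho-1)^2$ and $\tau^2(\rho-1)^2$ for
$\theta\neq\theta'$. Finally
$1-\langle w_\theta,w_{\theta'}\rangle^2\le\|w_\theta-w_{\theta'}\|^2\le4t^2$.
The Kullback divergence between the laws of the whole sample is therefore
\begin{multline*}
\frac{n+N}2\big[\tr(M_{\theta'}^{-1}M_\theta)-m\big]
+n\|\alpha_\theta-\alpha_{\theta'}\|_{M_\theta}^2\\
\le2(n+N)\tau^2(x-1)^2+2n\tau^2(\rho-1)^2\le\frac H2 .
\end{multline*}
We conclude by Fano's lemma in the norm $\|\cdot\|_{M_0}$.
\end{proof}

Take $k=m$, so that $H\ge cm$. For any $a,b$ with $\rho\neq1$ we may choose
$$
\tau=c\min\left\{1,\ \frac{\eta}{|x-1|},\
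\frac{\min\{1,\sqrt{m/n}\}}{|\rho-1|}\right\}.
$$
Taking the supremum over $a,b$ gives
$\mathcal R(F,s)\ge c\min\{1,m/n,\omega_F(\eta)^2\}$. Together with the bound
$c\min\{1,\psi\}$, this proves the theorem.\qed

\subsection{Proof of Theorem \ref{adapt}}

Let $J=\binom ms$, fix $S$ with $|S|=s$, and put
$V_{S,\gamma}=\Mh^{-\gamma}\mathcal M_S$. We discretize this curve of subspaces.
Write $\Mh=O^T\Lambda O$ with $O$ orthogonal and
$\Lambda=\operatorname{diag}(\lambda_i)$, and let $O_S$ consist of the columns
of $O$ indexed by $S$. The map $\Lambda^{1/2}O$ is an isometry from
$\|\cdot\|_{\Mh}$ to the Euclidean norm. It sends $V_{S,\gamma}$ to the column
space of $\Lambda^{1/2-\gamma}O_S$. The $s\times s$ minors of this matrix are
$$c_T\prod_{i\in T}\lambda_i^{1/2-\gamma},\qquad |T|=s,$$
where the $c_T$ are the minors of $O_S$.

Let $P(\gamma)\in\R^J$ be the vector of minors divided by its norm. By the
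Cauchy--Binet formula, $\langle P(\gamma),P(\gamma')\rangle$ is the product of
the cosines of the principal angles between the two column spaces. Each
coordinate $P_T$ with $c_T\ne0$ has a constant sign, and $\log|P_T|$ is an
affine function of $\gamma$ minus a convex one. So $|P_T|$ is unimodal, and the
total variation of $P_T$ is at most $2$. The curve $P$ thus has length at most
$2J$.

Hence there is a set $\Gamma_S\ni0$ of at most $1+2J\sqrt n$ points such that
every $\gamma\in[0,1]$ has a $\gamma'\in\Gamma_S$ with
$\|P(\gamma)-P(\gamma')\|\le n^{-1/2}$. All the cosines are then at least
$1-1/(2n)$. So every $h\in V_{S,\gamma}$ is within $n^{-1/2}\|h\|_{\Mh}$ of
$V_{S,\gamma'}$ in the norm $\|\cdot\|_{\Mh}$.

Let $\ah$ be the least squares estimator over the union of the $V_{S,\gamma'}$,
for all $S$ and all $\gamma'\in\Gamma_S$. Lemma \ref{LS} applies conditionally
on the unlabeled sample, with $D\le C(n\psi+\log n)$. If $\gamma=0$, then $\ab$
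is in the union and the proof is complete.

If $\gamma>0$, then $h=\Mh^{-\gamma}M^\gamma\ab$ lies in some $V_{S,\gamma}$,
and $\E\|h-\ab\|_M^2\le Cm/N$ by Lemma \ref{key}. By \eqref{W1},
$M/4\preceq\Mh\preceq9M/4$ with probability at least $1-2e^{-N/32}$. On this
event the union contains an $h'$ with $\|h'-h\|_M\le3n^{-1/2}\|h\|_M$. Otherwise
take $h'=0$. Then $\E\|h'-\ab\|_M^2\le C(m/N+1/n)$, and Lemma \ref{LS}
concludes.\qed

\subsection{Proof of Proposition \ref{plug}}

We have $B^{-1}U-\ab=B^{-1}[(U-u)-(B-M)\ab]$, and
$\|B^{-1}v\|_M\le\lambda^{-1}\|v\|_{M^{-1}}$ for all $v$. On $\Omega$, the
vector $U-u$ is supported on $S$ and $|U_j-u_j|\le2t_j$. Hence
$\|U-u\|_{M^{-1}}^2\le4\mu_S\sum_{j\in S}t_j^2$, which gives the first claim.
For the second one, independence and the Cauchy--Schwarz inequality give
$$
\E\|(\Mh-M)\ab\|_{M^{-1}}^2
\le\frac1N\sum_{j=1}^m\E\big[\langle\ab,\Phi\rangle^2(M^{-1/2}\Phi)_j^2\big]
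\le\frac{Lm}N\|\ab\|_M^2 .
$$
\qed

\subsection{Proof of Theorem \ref{exact}}

Let $Z_i$, $i\le n+N$, be independent $\mathcal N(0,I_{m-1})$ vectors. Let
$\pi_i=1/(1-r)$ for $i\le n$ and $\pi_i=1$ for $i>n$. Put
$$
A=\sum_i\pi_iZ_iZ_i^T,\qquad T=\tr(A^{-1}),\qquad e(n,N)=\E\frac{T}{1+T},
$$
with $T/(1+T)=1$ when $A$ is singular.

\medskip
\emph{The limit of $e(n,N)$.} Assume first that $p+q>1$. Let
$A_i=A-\pi_iZ_iZ_i^T$ and $T_i=Z_i^TA_i^{-1}Z_i$. We follow the usual
leave-one-out argument, as in \cite{SB}. The Sherman--Morrison formula gives
\begin{equation}\label{lev}
m-1=\sum_i\pi_iZ_i^TA^{-1}Z_i=\sum_i\frac{\pi_iT_i}{1+\pi_iT_i}.
\end{equation}
By \eqref{W1} there is a $c'>0$, depending on $p+q$, such that
$A_i\succeq c'mI_{m-1}$ for all $i$ with probability tending to one. When
$A_i\succeq c'mI_{m-1}$, the conditional mean of $T_i$ given $A_i$ is
$\tr(A_i^{-1})$, and its fourth central moment is $O(m^{-2})$. Moreover
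$0\le\tr(A_i^{-1})-T\le1/(c'm)$ by interlacing. A union bound shows that
$\max_i|T_i-T|\to0$ in probability. Dividing \eqref{lev} by $m$, we obtain
$$\frac{pT}{1-r+T}+\frac{qT}{1+T}\longrightarrow1\quad\text{in probability.}$$
The left side is the left side of \eqref{fix} evaluated at $T/(1+T)$. That
function is continuous and increases from $0$ to $p+q$ on $[0,1]$. Hence
$e(n,N)\to x$.

The quantity $e(n,N)$ is nonincreasing in $N$, and the solution of \eqref{fix}
tends to $1$ as $p+q$ decreases to $1$. So $e(n,N)\to1$ when $p+q\le1$.

\medskip
\emph{Lower bound.} Let $\xi$ and $Y$ be jointly Gaussian standard variables
with correlation $\sqrt r$, independent of $Z\sim\mathcal N(0,I_{m-1})$. For
$\theta\in\R^{m-1}$ put $\Phi=(\xi+\langle\theta,Z\rangle,Z)$. Then
$u=\sqrt r\,e_1$ and $\langle\ab,\Phi\rangle=\sqrt r\,\xi$, so this law belongs
to the class. The loss of $\ah=(\beta,v)\in\R\times\R^{m-1}$ is
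$$(\beta-\sqrt r)^2+\|\beta\theta+v\|^2 .$$
Give $\theta$ the prior $\mathcal N(0,\tau^2I_{m-1})$. The $Z_i$ and the labels
are independent of $\theta$. Given them, the first coordinate of $\Phi_i$, minus
$\sqrt r\,Y_i$ when $i\le n$, equals $\langle\theta,Z_i\rangle$ plus an
independent Gaussian noise of variance $1/\pi_i$. The posterior covariance of
$\theta$ is thus $(\tau^{-2}I_{m-1}+A)^{-1}$. Call its trace $T_\tau$. The
posterior expected loss is at least
$$\min_\beta\big[(\beta-\sqrt r)^2+\beta^2T_\tau\big]=\frac{rT_\tau}{1+T_\tau}.$$
Letting $\tau\to\infty$ gives $\mathcal R_r(s)\ge r\,e(n,N)$.

\medskip
\emph{Upper bound.} If $p+q\le1$, use the null estimator. Otherwise let
$D=s+1+\log\binom ms$, which is $o(n)$, and set aside
$n_0=\lceil\sqrt{nD}\,\rceil$ labeled observations. Then $n_0/n\to0$ and
$D/n_0\to0$. The sums below run over the other observations. There are more than
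$m$ of them for large $m$, so the matrix $B$ of \eqref{By} is invertible.

Fix a law in the class. The hyperplane $u^\perp$ is the $M$-orthogonal
complement of $\ab$. Let $(h_j)$ be an $M$-orthonormal basis of it, and put
$Z=(\langle h_j,\Phi\rangle)_j$ and $\xi=\langle\ab,\Phi\rangle/\sqrt r$. Then
$Z\sim\mathcal N(0,I_{m-1})$ is independent of $(\xi,Y)$. Let $Y_i'=\sqrt r\,Y_i$
for labeled observations and $Y_i'=0$ for the others. The variables
$\xi_i-Y_i'$ are independent and centered, with variances $1/\pi_i$.

Let $\alpha^*$ minimize $\sum_i\pi_i(\langle\alpha,\Phi_i\rangle-Y_i')^2$ over
$\alpha\in\ab/\sqrt r+u^\perp$. Explicitly,
$$
\alpha^*=\frac{\ab}{\sqrt r}-\sum_j\vartheta_jh_j,\qquad
\vartheta=A^{-1}\sum_i\pi_i(\xi_i-Y_i')Z_i,\qquad
\E\big[\|\vartheta\|^2\,\big|\,(Z_i)\big]=T .
$$
The first-order condition is $B\alpha^*-\sqrt r\,y\in\R u$. Since $u$ is
$s$-sparse, $\alpha^*$ belongs to one of the spaces
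$B^{-1}(\mathcal M_S+\R y)$. So does $\alpha=\sqrt r\,\alpha^*/(1+T)$, and
$$
\E\|\alpha-\ab\|_M^2=\E\,\frac{rT^2+rT}{(1+T)^2}=r\,e(n-n_0,N)\longrightarrow rx .
$$
This quantity does not depend on the law. Lemma \ref{LS}, applied conditionally
to the $n_0$ observations set aside, gives a risk of at most $rx+o(1)$,
uniformly over the class.\qed

\subsection{Proof of Theorem \ref{transfer}}

\emph{The region contains $\ab$.} The set
$\mathcal T=\{M^{1/2}h/(\|h\|_M\vee\delta):h\in\mathcal B-\mathcal B\}$ is
symmetric, lies in the unit ball, and has Gaussian width $w(\delta)$. Let
$W=M^{-1/2}\Mh M^{-1/2}$. The matrix deviation inequality \cite{LMPV} states
that, with probability at least $1-e^{-z}$,
$$
\sup_{v\in\mathcal T}\big|\,\|v\|_W-\|v\|\,\big|
\le C\,\frac{w(\delta)+\sqrt z}{\sqrt N}.
$$
The right side is at most $C\delta\le1/2$. So for all
$h\in\mathcal B-\mathcal B$,
\begin{equation}\label{iso}
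\tfrac12(\|h\|_M\vee\delta)\le\|h\|_{\Mh}\vee\delta
\le\tfrac32(\|h\|_M\vee\delta).
\end{equation}
Next apply \eqref{W3} in the direction of $M^{1/2}\ab$, a vector of norm at most
$1$. The variable $\sup_{v\in\mathcal T}\langle g,v\rangle$ is a $1$-Lipschitz
function of $g$, and its mean is at most $w(\delta)$ by Jensen's inequality.
Since $z\le N$, Gaussian concentration shows that, with probability at least
$1-Ce^{-z}$, we have $\|\ab\|_{\Mh}\le2$ and
$$
\langle\Mh\ab-u,h\rangle\le C\delta\,(\|h\|_M\vee\delta)
\qquad\text{for all }h\in\mathcal B-\mathcal B .
$$
With \eqref{iso}, this gives $|\Mh\ab-u|_*\le K\delta$ for a universal $K$.
Hence $\ab\in\mathcal{CR}$.

\medskip
\emph{The net is small.} This step is deterministic. For each
$\alpha\in\mathcal G$ choose an $s$-sparse $v(\alpha)$ with
$|\Mh\alpha-v(\alpha)|_*\le K\delta$. For distinct $\alpha,\alpha'\in\mathcal G$,
$$|\Mh(\alpha-\alpha')|_*=\|\alpha-\alpha'\|_{\Mh}.$$
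One inequality is Cauchy--Schwarz, and the other comes from the choice
$h=\alpha-\alpha'$. Therefore
$$
6K\delta\le|v(\alpha)-v(\alpha')|_*\le\|\alpha-\alpha'\|_{\Mh}+2K\delta .
$$
Fix $S$ with $|S|=s$ and $R>0$. Consider the $\alpha\in\mathcal G$ with
$\|\alpha-\ab\|_{\Mh}\le R$ and $v(\alpha)\in\mathcal M_S$. After a translation,
their images $v(\alpha)$ are $6K\delta$-separated points of a ball of radius
$2R+2K\delta$ in a seminormed space of dimension at most $s$. A comparison of
volumes bounds their number by $(2+R/\delta)^s$. Thus
\begin{equation}\label{count}
\big|\{\alpha\in\mathcal G:\|\alpha-\ab\|_{\Mh}\le R\}\big|
\le\binom ms\Big(2+\frac R\delta\Big)^s .
\end{equation}
In particular $\mathcal G$ is finite.

\medskip
\emph{The labels select a good point.} Fix an unlabeled sample in the event of
the first step. By maximality of $\mathcal G$ and \eqref{iso}, some
$\alpha_0\in\mathcal G$ satisfies $\|\alpha_0-\ab\|_M\le16K\delta$. Let
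$\alpha\in\mathcal G$ be such that $d=\|\alpha-\ab\|_M\ge32K\delta$. By
\eqref{iso}, $d\le8$. The variable
$$
(Y-\langle\alpha,\Phi\rangle)^2-(Y-\langle\alpha_0,\Phi\rangle)^2
=\langle\alpha_0-\alpha,\Phi\rangle\,
\big(2\varepsilon+\langle2\ab-\alpha-\alpha_0,\Phi\rangle\big)
$$
has mean at least $3d^2/4$. It is a product of two centered Gaussian variables
with standard deviations at most $2d$ and $18$. By Bernstein's inequality,
$\alpha$ fits the labeled sample at least as well as $\alpha_0$ with probability
at most $e^{-cnd^2}$.

By \eqref{iso} and \eqref{count}, for $j\ge1$ at most $\binom ms(5j)^s$ points
of $\mathcal G$ have $j\delta\le d<(j+1)\delta$. Since
$n\delta^2\ge s\log(em/s)+z$, for a large enough universal integer $j_0$,
$$
P\big(\|\ah^{\mathcal B}-\ab\|_M\ge j_0\delta\big)
\le\sum_{j\ge j_0}e^{n\delta^2(1+\log(5j)-cj^2)}\le e^{-n\delta^2}\le e^{-z}.
$$

\medskip
\emph{Sparse coefficients.} Here $\mathcal B-\mathcal B$ is covered by
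$\binom mk^2$ subspaces of dimension at most $2k$. So $w(\delta)$ is bounded by
the expected maximum of as many chi variables with at most $2k$ degrees of
freedom, which is at most $C\sqrt{k\log(em/k)}$.

The lower bound $c\min\{1,\psi\}$ was proved with a scalar $M$ and an $s$-sparse
$\ab$, so it applies here. For the other term, use Lemma \ref{low} with
$F(t)=t$, $a=1$, $b=2$ and $\tau^2=\min\{1/4,H/(8(n+N))\}$. Since
$H\ge ck\log(em/k)$, the theorem follows.\qed

\end{document}
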